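# Validity of Predictive State Representations Is Undecidable at Size Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive state representation (PSR) is valid when its predictions obey the laws of probability. Wolfe (2010) characterized validity by finitely many equations and infinitely many non-negativity constraints, and left open whether the latter can be made finite. We determine exactly the sizes for which they can. Up to size two, validity has a finite description and is decidable in polynomial time. At size three it is undecidable, even for one fixed set of rational parameters with the state vector as the only input, and even if every invalid input is promised to lead to a prediction of −1. The valid states of that model form a planar convex set that no finite system of polynomial constraints describes. The proof constructs a semigroup of rational Möbius maps for which one cannot decide whether an orbit stays in $[-1/2,1/2]$ or reaches infinity. It also shows that strict emptiness is undecidable for probabilistic automata with four states.

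---

Predictive state representations (Littman, Sutton, & Singh 2001) compute probabilities by multiplying matrices whose entries may have either sign. A learned model can therefore predict negative numbers, and one would like constraints that rule this out. Wolfe (2010) gave necessary and sufficient constraints and reduced all of them to a finite set, except for one non-negativity constraint per test.

When the size of the model is unrestricted, non-negativity is undecidable (Denis & Esposito 2004; Wiewiora 2008). The underlying question is whether some product of given matrices, placed between two given vectors, has a negative value. It remains undecidable in fixed dimension (Blondel & Canterini 2003), and Rote (2024) proved this in dimension six with fixed matrices. Recently, Quartz *et al.* (2026) proved that one cannot decide whether $\lambda^\top Wv=0$ for some product $W$ of fixed $2\times2$ integer matrices. Applied to $(\lambda^\top Wv)^2-1/2$ with integer $\lambda$ and $v$, their theorem gives dimension four, the best bound we can extract from earlier work. Three coordinates hold the square, and the fourth turns an exact zero into a negative number.

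This work proves undecidability at size three, with all of the normalization constraints of a PSR in force (Theorem 6). Size three is optimal (Theorem 1). With no fourth coordinate available, we need an orbit problem in which an orbit that misses its target also misses a fixed real neighborhood of it (Theorem 5). The proof of that result assumes only the undecidability of halting for two-counter machines.

## 1 Background

Let $A$ and $O$ be finite sets of actions and observations. *Histories* and *tests* are finite sequences $a_1o_1\ldots a_ko_k$, and $\phi$ is the empty sequence.

**PSRs:** Parameters $\mathcal M$ of *size* $n$ consist of an $n\times n$ matrix $M_{ao}$ and a vector $m_{ao}\in\mathbb R^n$ for each $a,o$. Given an initial state $s$ and a history $h=a_1o_1\ldots a_ko_k$, put

$$u_h^\top=s^\top M_{a_1o_1}\cdots M_{a_ko_k},\qquad p(hao|\phi)=u_h^\top m_{ao}.$$

We set $p(\phi|\phi)=1$, and $p(t|h)=p(ht|\phi)/p(h|\phi)$ when the denominator is nonzero. The vector $s$ is a *valid state* for $\mathcal M$ if these predictions obey the laws of probability. The parameters are *valid* if they have a valid state. Like those of Wolfe (2010), these definitions cover both linear and transformed PSRs.

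**The constraints:** Let $H^*$ be a set of histories whose vectors form a basis for the span of all $u_h$. Wolfe (2010, Theorems 1 and 3) proved that $s$ is valid for $\mathcal M$ if and only if

$$\forall t,\qquad p(t|\phi)\ge0, \tag{1}$$

$$\forall a,\qquad s^\top\sum_o m_{ao}=1, \tag{2}$$

$$\forall h\in H^*,a,o,a',\qquad u_h^\top m_{ao}=u_h^\top M_{ao}\sum_{o'}m_{a'o'}. \tag{3}$$

Equation 3 follows from his simplified constraint

$$\forall a,o,a',\qquad m_{ao}=M_{ao}\sum_{o'}m_{a'o'}. \tag{4}$$

**Further terminology:** A set is *semialgebraic* if it is defined by a finite Boolean combination of real polynomial inequalities. A set is *r.e.-complete* if it is recursively enumerable and every such set many-one reduces to it. Its complement is then *co-r.e.-complete*. An invertible matrix $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ acts on $\mathbb P=\mathbb R\cup\{\infty\}$ by the *Möbius map* $x\mapsto(ax+b)/(cx+d)$. The *orbit* of $x$ under a set of matrices consists of its images under all finite products, including the empty product.

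## 2 Finite Constraints for Size Two

The positive half of the classification follows from the invariant-cone criterion of Heller (1965) and Jaeger (2000). We include the short argument to show that our main theorem is sharp.

**Theorem 1.** *For size $n\le2$, Equation 1 holds if and only if there are $v_1,v_2,v_3\in\mathbb R^n$ whose cone $\Gamma$ of non-negative combinations satisfies*

$$s\in\Gamma,\qquad M_{ao}^\top v_i\in\Gamma,\qquad v_i^\top m_{ao}\ge0\qquad(\forall a,o,i).$$

*For fixed $A$ and $O$, the valid pairs $(\mathcal M,s)$ form a semialgebraic set. Validity of a rational pair is decidable in polynomial time, with $A$ and $O$ part of the input.*

*Proof.* If the $v_i$ exist, then every $u_h$ lies in $\Gamma$ by induction, which gives Equation 1. Conversely, assume Equation 1 and let $\Gamma$ be the closed convex cone generated by all $u_h$. It contains $s$, is mapped into itself by each $M_{ao}^\top$, and has non-negative inner products with each $m_{ao}$. A closed convex cone in the plane is the origin, a ray, a sector, a line, a half-plane or the plane. Each of these is generated by three vectors.

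When $n\le2$ and $s\ne0$, histories of length at most one already span all $u_h$, so Equation 3 can be imposed on those histories. By quantifier elimination over the reals, membership in a cone with three generators is expressed by one fixed quantifier-free formula. Validity is therefore an existential sentence with at most six variables and polynomially many polynomials of bounded degree. Eliminating these variables gives the semialgebraic description. Sentences with a fixed number of variables and bounded degree are decidable in polynomial time (Renegar 1992). □

## 3 An Orbit Problem with a Gap

The primary result of this section is Theorem 5, which we reach in four steps. Section 3.1 encodes halting in a program with one counter. Section 3.2 simulates that program with a register holding a $2\times2$ matrix. Section 3.3 replaces the matrix by a point of $\mathbb P$, and Section 3.4 removes the finite control.

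Several devices below also appear in Quartz *et al.* (2026): a reversed counter program, division by guessing and checking, an absorbing set for wrong moves, and translations that record the control state. They store the counter in a periodic $p$-adic expansion, detect errors by divisibility, and obtain a statement about hitting a point exactly. We store it in the unmatched part of two matrix products, much like the overhang in Post's correspondence problem. That matrix stays uniformly close to one of four translations, which produces the gap in the real line.

### 3.1 Counter Programs

A *counter program* is a finite directed graph whose edges have labels $(k,d,l,d')$, with $k,l\in\{1,2,3\}$ and integers $d,d'\ge0$. Such an edge from $q$ to $q'$ permits the steps

$$(q,\;km+d)\to(q',\;lm+d')\qquad\text{for integers }m\ge1.$$

**Lemma 2.** *There is a counter program with nodes $q_{\rm in},q_{\rm out}$ such that*

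$$K=\{N\ge1:\ (q_{\rm out},N)\text{ is reachable from }(q_{\rm in},5)\}$$

*is r.e.-complete and $1\notin K$.*

*Proof.* There is a fixed two-counter machine for which the set of initial counter pairs leading to a halt is r.e.-complete (Minsky 1967). We may assume that it empties both counters before entering its unique halting state. Following Minsky's prime encoding, represent the counters $(\alpha,\beta)$ by $5\cdot2^\alpha3^\beta$.

For the counter belonging to the prime $k$, an increment is the edge $(1,0,k,0)$ and a successful decrement is $(k,0,1,0)$. A zero branch consists of the edges $(k,d,k,d)$ for $1\le d<k$. Every code exceeds $k$, so the condition $m\ge1$ excludes no step of the machine. All these edges preserve the part of the number that is coprime to 6.

Reverse every edge, exchanging $(k,d)$ with $(l,d')$. Let $q_{\rm in}$ be the halting state and $q_{\rm out}$ the initial state. Then $K$ is exactly the set of codes of halting inputs. □

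### 3.2 Matrix Programs

In this subsection $\varepsilon$ is an indeterminate. Define

$$U(x)=\begin{pmatrix}1&x\\0&1\end{pmatrix},\qquad L(y)=\begin{pmatrix}1&0\\y&1\end{pmatrix},\qquad D=\begin{pmatrix}\varepsilon&0\\0&1\end{pmatrix}.$$

We call $\Delta\mapsto D^{-1}\Delta D$ a *shift*. In a product, it replaces each $U(x)$ by $U(x/\varepsilon)$ and each $L(y)$ by $L(\varepsilon y)$. Also define

$$R=\begin{pmatrix}-3&7\\0&1\end{pmatrix},\qquad F=\begin{pmatrix}-10&2\\1&0\end{pmatrix},\qquad E=\begin{pmatrix}-7&1\\-6&1\end{pmatrix}.$$

The six matrices in Table 1 are the *commands*. The *key* $\kappa(C)$ of a command is the point that it maps to 0.

| $C$ | $I$ | $U(1/3)$ | $U(1/9)$ | $R$ | $F$ | $E$ |
|---|---|---|---|---|---|---|
| $\kappa(C)$ | $0$ | $-1/3$ | $-1/9$ | $7/3$ | $1/5$ | $1/7$ |

Table 1: The commands. Their keys are distinct modulo 1.

Direct multiplication gives the following identities, where $\theta\neq0$. For the second, use $R=U(1)\,\mathrm{diag}(-3,1)\,U(-2)$.

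$$U(\theta)L(y)U(-\theta)=L(1/\theta)U(-\theta^2y)L(-1/\theta), \tag{5}$$

$$R\,U(2)L(3y)U(-2)\,R^{-1}=U(1)L(-y)U(-1), \tag{6}$$

$$FL(y)F^{-1}=U(2y),\qquad EL(y)E^{-1}=L(1)U(y)L(-1). \tag{7}$$

A *register* is a matrix $\Delta\in\mathrm{SL}_2(\mathbb Q[\varepsilon])$. It has *residue* $r$ if setting $\varepsilon=0$ gives $U(r)$. An *instruction* $[r,C,c]$ consists of $r\in\{-1,0,1,2\}$, a command $C$ and a rational $c$. It is enabled exactly when the register has residue $r$, and its effect is

$$\Delta\mapsto D^{-1}C\,\Delta\,BD,\qquad\text{where }B=U(-r)\,C^{-1}L(c). \tag{8}$$

Thus it multiplies on the right by $U(-r)$, conjugates by $C$, multiplies on the right by $L(c)$, and shifts. The result is again polynomial because $C\Delta B\equiv L(c)$ modulo $\varepsilon$. The *idle* instruction $\iota=[0,I,0]$ only shifts. A *matrix program* is a finite directed graph with an instruction on each edge.

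**Lemma 3.** *There is a matrix program with distinct nodes $q_0,q_{\rm out}$, where $q_0$ has no incoming edges, such that the configurations reachable from $(q_0,I)$ have these properties.*

*(a) The registers at $q_{\rm out}$ are exactly the matrices $U(2\varepsilon^n)$ with $n\in K$.*

*(b) Every register has a residue in $\{-1,0,1,2\}$. The sum of the absolute values of the coefficients of its entries is bounded by a constant.*

*Proof.* We represent the counter value $n\ge1$ by $U(2\varepsilon^n)$. Replace each edge $(k,d,l,d')$ of the program in Lemma 2 by a path with new interior nodes, carrying the instructions of Table 2 in order. A star after an instruction means that the node it enters has an idle loop. Put $\rho=2$ if $k=1$ and $\rho=1$ otherwise.

| Stage | Case | Instructions |
|---|---|---|
| Subtract | | $d$ copies of $\iota$ |
| Divide | $k=1$ | $[0,I,3]\star$ |
| | $k=2$ | $[0,I,9]\star\ \ [0,U(1/3),3]\star$ |
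| | $k=3$ | $[0,I,81]\star\ \ [0,U(1/9),9]\star\ \ [-1,U(1/3),3]\star$ |
| Multiply | $l=1$ | $[\rho,R,1]\star$ |
| | $l=2$ | $[\rho,R,0]\star\ \ [1,I,1]\star$ |
| | $l=3$ | $[\rho,R,0]\star\ \ [1,I,0]\star\ \ [1,I,1]\star$ |
| Erase | | $[1,E,1]\star$, then $l-1$ copies of $[1,I,0]\star$ |
| Add | | $[1,I,0]$, then $d'$ copies of $\iota$, then $[0,F,0]$ |

Table 2: The path that implements $km+d\mapsto lm+d'$.

We list every register that can occur when this path is entered with $U(2\varepsilon^n)$, including those on runs that get stuck.

*Subtract.* The registers are $U(2\varepsilon^{n-i})$ with $i\le\min(d,n)$. The residue is 0 for $i<n$ and 2 for $i=n$. The next stage needs residue 0, so it can begin exactly when $n'=n-d\ge1$.

*Divide.* The first instruction $[0,I,c]$, followed by $m-1$ idles, gives

$$U(2\varepsilon^{n'-m})L(c\varepsilon^m),\qquad1\le m\le n'.$$

The residue is 0 for $m<n'$ and 2 for $m=n'$. The number $m$ is the guessed quotient.

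Each further instruction of this stage has the form $[r,U(\theta),1/\theta]$. Suppose that, when it is applied,

$$\Delta U(-r)=U(2\varepsilon^b)L(\varepsilon^m/\theta^2)\qquad\text{with }b\ge1. \tag{9}$$

This holds for the second instruction with $b=n'-m$. By Equation 5, the register just before the shift is $U(2\varepsilon^b)L(1/\theta)U(-\varepsilon^m)$. The instruction and its idle loop therefore give

$$U(2\varepsilon^{b-j})\,L(\varepsilon^j/\theta)\,U(-\varepsilon^{m-j}),\qquad1\le j\le\min(b,m).$$

The residue is 0 until $j=\min(b,m)$. There it is $-1$ if $m<b$, it is $1$ if $m=b$, and it is $2$ if $m>b$. If it is $-1$, then $\Delta U(1)=U(2\varepsilon^{b-m})L(\varepsilon^m/\theta)$. For $k=3$ this gives Equation 9 for the third instruction, with $n'-2m$ in place of $b$.

The next stage needs residue $\rho$. For each of the three values of $k$, it can therefore begin exactly when $n'=km$, and at that moment

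$$\Delta U(-\rho)=U(2)L(3\varepsilon^m)U(-2).$$

*Multiply.* Put $y_i=\varepsilon^m+\varepsilon^{2m}+\dots+\varepsilon^{im}$ and $y_0=0$. We claim that, when the $i$th instruction $[r,C,c]$ of this stage is applied,

$$C\Delta U(-r)C^{-1}=L(y_{i-1})\,U(1)L(-\varepsilon^m)U(-1).$$

For $i=1$ this is Equation 6. By Equation 5, the right side equals $L(y_{i-1}+1)U(\varepsilon^m)L(-1)$. The instruction and its idle loop therefore give

$$L\big((y_{i-1}+1)\varepsilon^j\big)\,U(\varepsilon^{m-j})\,L\big((c-1)\varepsilon^j\big),\qquad1\le j\le m.$$

The residue is 0 for $j<m$ and 1 for $j=m$. The next instruction needs residue 1, so it is applied to $L(y_i)U(1)L((c-1)\varepsilon^m)$. For $i<l$ we have $c=0$, which proves the claim for $i+1$. For $i=l$ we have $c=1$, and the stage ends with $L(y_l)U(1)$.

*Erase.* By Equation 7, the first instruction produces $L(1)U(y_l)$ before its shift. Inductively, the $i$th instruction and its idle loop give

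$$L(\varepsilon^{(i-1)m+j})\,U(y_{l-i+1}/\varepsilon^j),\qquad1\le j\le m.$$

The residue is 0 for $j<m$. At $j=m$ the register is $L(\varepsilon^{im})U(1+y_{l-i})$, and the next instruction removes the residue 1. The stage ends with $L(\varepsilon^{lm})U(1)$.

*Add.* The registers are $L(\varepsilon^{lm+1}),\dots,L(\varepsilon^{lm+d'+1})$ and finally, by Equation 7, $U(2\varepsilon^{lm+d'})$.

Thus the path can be completed exactly when $n=km+d$ for some $m\ge1$, and its output then represents $lm+d'$. Join a new node $q_0$ to $q_{\rm in}$ by a path carrying $[0,I,1]$, five idles, and $[0,F,0]$. This takes $I$ through $L(\varepsilon),\dots,L(\varepsilon^6)$ to $U(2\varepsilon^5)$, which proves (a).

Every register listed above has one of the four stated residues. It is also a product of at most three factors $U(\cdot)$ or $L(\cdot)$, whose arguments have absolute coefficient sum at most 81. This proves (b). □

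### 3.3 From Matrices to Points

Equation 8 multiplies the register on both sides, whereas maps acting on a point compose on one side only. We therefore apply all the right factors first and all the left factors afterwards. The keys will force the two sequences to agree.

For an edge $e$ of the program in Lemma 3, write $[r_e,C_e,c_e]$ for its instruction and $B_e$ for the matrix $B$ of Equation 8. Since $L(c_e)$ fixes 0,

$$B_e(0)=\kappa(C_e)-r_e\in[-7/3,\,10/3]. \tag{10}$$

The *point system* has configurations $(q,x)$, where $q$ is a node and $x\in\mathbb P$. It has two kinds of moves, neither of which places any condition on $x$.

- For each edge $e$ from $q$ to $q'$, a *write move* goes from $q'$ to $q$ and applies $B_eD$.
- For each command $C$, a *read move* goes from $q_0$ to $q_0$ and applies $D^{-1}C$.

Put $\eta=1/100$. Let $\omega_{q_0}=3/4$, let $\omega_q=1/4$ for $q\ne q_0$, and let $\Omega_q=[\omega_q-\eta,\omega_q+\eta]$. In Section 3.4 these intervals will absorb moves applied at the wrong node.

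**Lemma 4.** *There is a rational value $\varepsilon\in(0,1)$ such that the following hold for all $N\ge1$.*

*(a) If $N\in K$, then $(q_0,5/2)$ is reachable from $(q_{\rm out},\varepsilon^N/2)$.*

*(b) If $N\notin K$, then there are sets $X_q\subseteq\mathbb P\setminus\Omega_q$ such that $\varepsilon^N/2\in X_{q_{\rm out}}$, no point of $X_{q_0}$ is within $\eta$ of $5/2$, and every move $T$ from a node $q$ to a node $q'$ satisfies*

$$T(X_q\cup\Omega_q)\subseteq X_{q'}.$$

*Proof.* Reachability of a pair $(q,\Delta)$ always refers to the formal program of Lemma 3, and the value of $\varepsilon$ is substituted afterwards. Let $Z=\{x:|x|\ge7\}\cup\{\infty\}$. Choose a rational $0<\varepsilon<\eta/3$ so small that

1. $|B_e(\varepsilon x)-B_e(0)|\le\eta$ for every edge $e$ and all $|x|\le6$;
2. $|\Delta(x)-x-r|\le\eta$ for every reachable register $\Delta$ with residue $r$ and all $|x|\le6$;
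3. $(D^{-1}C)(x)\in Z$ for every command $C$ and all $x\in\mathbb P$ outside $(\kappa(C)-\eta,\kappa(C)+\eta)$.

Condition 1 holds for small $\varepsilon$ by continuity and Equation 10. Condition 2 holds because Lemma 3(b) bounds the entries of $\Delta-U(r)$ by a constant times $\varepsilon$, uniformly in $\Delta$. Condition 3 holds because $|C(x)|$ is bounded away from zero outside a neighborhood of its only zero.

For (a), take a run $e_1,\dots,e_\tau$ from $(q_0,I)$ to $(q_{\rm out},U(2\varepsilon^N))$. By Equation 8,

$$U(2\varepsilon^N)=(D^{-1}C_{e_\tau})\cdots(D^{-1}C_{e_1})\,(B_{e_1}D)\cdots(B_{e_\tau}D).$$

Read from right to left, this is a sequence of write moves from $q_{\rm out}$ to $q_0$, followed by read moves. It takes $\varepsilon^N/2$ to $5\varepsilon^N/2$. Another $N$ read moves with command $I$ give $5/2$.

For (b), we use the following separation. Modulo 1, the six keys and the numbers $1/4,1/2,3/4$ are

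$$0,\ \tfrac17,\ \tfrac15,\ \tfrac14,\ \tfrac13,\ \tfrac12,\ \tfrac23,\ \tfrac34,\ \tfrac89,$$

and any two of them are at distance at least $5\eta$ in $\mathbb R/\mathbb Z$.

*The sets.* Write $\Omega=[1/4-\eta,1/4+\eta]$. Let $(V_q)$ be the smallest family of sets, indexed by all nodes, that is closed under write moves and satisfies $\Omega\subseteq V_q$ and $\varepsilon^N/2\in V_{q_{\rm out}}$. By induction, using condition 1 and Equation 10, each $V_q$ lies in $[-6,6]$, and each point produced by a write move $B_eD$ is within $\eta$ of $\kappa(C_e)-r_e$. Such points lie outside $\Omega$, as does $\varepsilon^N/2$. Define

$$Y=\{2\varepsilon^i+\varepsilon^j/2:\ i,j\ge0\text{ integers},\ i\ne j\},$$

$$W=\{\Delta(x):\ (q,\Delta)\text{ is reachable},\ x\in V_q\},$$

$$X_{q_0}=Z\cup Y\cup W,\qquad X_q=V_q\setminus\Omega\quad(q\ne q_0).$$

Each point of $Y$ is within $\eta$ of $0$, $1/2$ or $2$. By condition 2, each point of $W$ is within $2\eta$ of a number congruent modulo 1 to a key or to $1/4$. Hence $X_{q_0}$ has no point within $\eta$ of $3/4$ or of $5/2$.

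*Write moves.* No write move starts at $q_0$, and $X_q\cup\Omega_q=V_q$ at the other nodes. A write move ending at $q$ therefore has its image in $V_q\setminus\Omega$. This is contained in $X_q$ even for $q=q_0$, because $(q_0,I)$ is reachable and so $V_{q_0}\subseteq W$.

*Read moves.* Let $w\in X_{q_0}\cup\Omega_{q_0}$ and let $C$ be a command. By condition 3 we may assume $|w-\kappa(C)|<\eta$. This excludes $w\in Z$, $w\in\Omega_{q_0}$, and $w=\Delta(x)$ with $x\in\Omega$. Three cases remain.

- *$w=2\varepsilon^i+\varepsilon^j/2\in Y$.* No key is within $2\eta$ of $1/2$ or $2$, so $i,j\ge1$ and $C=I$. The image $w/\varepsilon$ lies in $Y$.

- *$w=\Delta(\varepsilon^N/2)$ with $(q_{\rm out},\Delta)$ reachable.* By Lemma 3(a), $\Delta=U(2\varepsilon^n)$ with $n\in K$. Since $N\notin K$, we have $n\ne N$. Thus $w\in Y$ and the first case applies.

- *$w=(\Delta B_eD)(x')$, where $(q,\Delta)$ is reachable, $e$ leads from $q$ to $q'$, and $x'\in V_{q'}$.* Let $r$ be the residue of $\Delta$. By conditions 1 and 2, $w$ is within $2\eta$ of $\kappa(C_e)+r-r_e$, so this number is within $3\eta$ of $\kappa(C)$. The separation of the keys forces $C=C_e$, and then $r=r_e$. Hence $e$ is enabled at $(q,\Delta)$, and $(q',\Delta')$ is reachable for $\Delta'=D^{-1}C_e\Delta B_eD$. The image of $w$ is $\Delta'(x')\in W$. □

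### 3.4 Removing the Control

**Theorem 5.** *Let $K$ be the r.e.-complete set of Lemma 2. There are a finite set $\mathcal G\subset\mathrm{GL}_2(\mathbb Q)$, a rational $\varepsilon\in(0,1)$ and a rational Möbius map $\Phi$ such that the points $x_N=\Phi(\varepsilon^N)$, $N\ge1$, have these properties.*

*(a) If $N\in K$, the orbit of $x_N$ under $\mathcal G$ contains $\infty$.*

*(b) If $N\notin K$, that orbit is contained in $[-1/2,1/2]$.*

*Proof.* Take $\varepsilon$ from Lemma 4. Give the nodes distinct integer labels $i(q)$, and put

$$P_q(x)=\frac{\eta}{x-\omega_q}+2\,i(q).$$

This map sends $\mathbb P\setminus\Omega_q$ bijectively onto $J_q=(2i(q)-1,\,2i(q)+1)$. The intervals $J_q$ are pairwise disjoint. For each move $T$ from $q$ to $q'$, form the generator $P_{q'}TP_q^{-1}$. Start from the point $P_{q_{\rm out}}(\varepsilon^N/2)$.

If $N\in K$, then the orbit contains $P_{q_0}(5/2)$ by Lemma 4(a).

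If $N\notin K$, let $\mathcal X=\bigcup_qP_q(X_q)$, which contains the starting point. For any node $q$, a point of $\mathcal X$ lies either in $P_q(X_q)$ or outside $J_q$. Therefore

$$P_q^{-1}(\mathcal X)\subseteq X_q\cup\Omega_q. \tag{11}$$

By Lemma 4(b), every generator maps $\mathcal X$ into itself, so $\mathcal X$ contains the orbit.

Finally, let

$$\Psi(x)=\frac{\eta}{2\,\big(P_{q_0}^{-1}(x)-5/2\big)}.$$

This map sends $P_{q_0}(5/2)$ to $\infty$. By Equation 11 for $q=q_0$, it sends $\mathcal X$ into $[-1/2,1/2]$. Let $\mathcal G$ consist of rational matrices for the maps $\Psi P_{q'}TP_q^{-1}\Psi^{-1}$, and let $\Phi(z)=\Psi(P_{q_{\rm out}}(z/2))$. □

## 4 Constraints for Size Three

We now turn Theorem 5 into a statement about PSRs. A $2\times2$ matrix acts linearly on the three-dimensional space of symmetric matrices. This passage to quadratic terms is standard for probabilistic automata (Blondel & Canterini 2003; Rote 2024). It turns the condition $|x|\le1/2$ into a linear inequality. Three extra observations, which reset the state, will test this inequality and normalize the model without increasing its size.

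**Theorem 6.** *There are computable sequences of rational parameters $\mathcal M_j$ of size three and rational vectors $s_N$ $(j,N\ge1)$, with one action and a fixed finite set of observations, such that every pair $(\mathcal M_j,s_N)$ satisfies Equations 2 and 4, and the following hold.*

*(a) If $j,N\notin K$, then $s_N$ is a valid state for $\mathcal M_j$.*

*(b) If $N\in K$, then $(\mathcal M_j,s_N)$ has a history $h$, all of whose prefixes have positive predictions, and a one-step test $t$ with $p(t|h)=-1$.*

*(c) The parameters $\mathcal M_j$ are valid if and only if $j\notin K$.*

*In particular, the set of rational valid states of the fixed parameters $\mathcal M_1$ is co-r.e.-complete, and validity of rational parameters of size three is undecidable. The same statements hold with two observations and a fixed finite set of actions.*

*Proof.* Identify $\mathbb R^3$ with the symmetric $2\times2$ matrices $S$ through the coordinates $(S_{11},S_{12},S_{22})$. We omit the single action. We describe each vector $m_o$ as a linear functional $\mu_o$, and each update $s^\top\mapsto s^\top M_o$ as a linear operator $T_o$. Put

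$$\sigma(x)=\frac1{1+x^2}\begin{pmatrix}x^2&x\\x&1\end{pmatrix},\qquad\sigma(\infty)=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad s_N=\sigma(x_N).$$

These matrices have trace 1. For invertible $g$, the matrix $g\sigma(x)g^\top$ is a positive multiple of $\sigma(g(x))$.

The observations are the elements of $\mathcal G$ and three further symbols $1,2,3$. Choose a rational $\gamma>0$ with $\gamma\sum_{g\in\mathcal G}\operatorname{tr}(g^\top g)\le1/4$, and define

$$\mu_g(S)=\gamma\operatorname{tr}(gSg^\top),\qquad\mu_1(S)=\tfrac14S_{22}-S_{11},\qquad\mu_2(S)=\tfrac14\operatorname{tr}S,$$

$$\mu_3=\operatorname{tr}-\mu_1-\mu_2-\sum_{g\in\mathcal G}\mu_g.$$

The operators of $\mathcal M_j$ are

$$T_g(S)=\gamma\,gSg^\top\quad(g\in\mathcal G),\qquad T_o(S)=\mu_o(S)\,s_j\quad(o=1,2,3).$$

We have $\sum_o\mu_o=\operatorname{tr}$, and $\operatorname{tr}\circ\,T_o=\mu_o$ for every observation. Thus Equation 4 holds, and Equation 2 says that the initial state has trace 1.

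For (a), suppose that $|x|\le1/2$. At $\sigma(x)$, the values $\mu_g$ are positive and sum to at most $1/4$. Also,

$$\mu_1(\sigma(x))=\frac{1/4-x^2}{1+x^2}\in[0,1/4],\qquad\mu_2(\sigma(x))=\tfrac14,$$

and so $\mu_3(\sigma(x))\ge1/4$. By Theorem 5(b), the orbits of $x_N$ and $x_j$ lie in $[-1/2,1/2]$. Induction on $h$ now shows that every $u_h$ is a non-negative multiple of $\sigma(x)$ for some $x$ in one of these two orbits. Equation 1 follows.

For (b), Theorem 5(a) gives a sequence of elements of $\mathcal G$ taking $x_N$ to $\infty$. Use this sequence as the history $h$. Every prefix has a positive prediction, and the normalized state after $h$ is $\sigma(\infty)$. The prediction for observation 1 is then $\mu_1(\sigma(\infty))=-1$.

For (c), if $j\notin K$, then $s_j$ is valid by (a). Conversely, any valid state $S$ has trace 1, so $T_2(S)=s_j/4$. All predictions from $s_j$ must then be non-negative, and (b) gives $j\notin K$.

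Since $1\notin K$, the vector $s_N$ is valid for $\mathcal M_1$ exactly when $N\notin K$. A rational vector is invalid for $\mathcal M_1$ exactly when its trace is not 1 or some test has a negative prediction, and this condition is recursively enumerable. This proves completeness.

To use only two observations, make each old observation $a$ into an action. Its outcome "yes" has functional $\mu_a$ and operator $T_a$. Its outcome "no" has functional $\operatorname{tr}-\mu_a=\sum_{o\ne a}\mu_o$ and operator $S\mapsto(\operatorname{tr}S-\mu_a(S))\,s_j$. The arguments above apply unchanged, with each old observation $a$ replaced by the pair ($a$, yes). □

Padding the parameters with zeros extends the theorem to every size above three.

The coordinates can also be taken to be predictions of three fixed tests, as in a linear PSR. Every test functional is a multiple of one for a test $g_1\ldots g_ko$ with all $g_i\in\mathcal G$, and these functionals do not depend on $j$. They span a space of dimension three. Otherwise, factoring out their common kernel would give equivalent rational models of size at most two, and Theorem 1 would decide $K$. Three independent ones serve as the new coordinates.

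### 4.1 The Set of Valid State Vectors

Wolfe (2010, Theorem 9) proved that the valid states form a convex set, and suggested approximating Equation 1 by its constraints for short tests. For $\mathcal M_1$, this convex set lies in the plane $\operatorname{tr}S=1$. The next theorem shows that neither short tests nor finitely many polynomial constraints can describe it exactly.

**Theorem 7.** *The set of valid states of $\mathcal M_1$ is not semialgebraic. Neither is the set of valid parameters of size three over the same actions and observations. Moreover, no computable function of $N$ bounds the length of a shortest negative test for the invalid pairs $(\mathcal M_1,s_N)$.*

*Proof.* The map $z\mapsto\sigma(\Phi(z))$ has rational functions as its coordinates. If the valid states were semialgebraic, their preimage in $\mathbb R$ would be a finite union of points and intervals. For large $N$, it would contain all or none of the points $\varepsilon^N$. Then $K$ would be finite or cofinite, a contradiction.

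For parameters, replace $s_j$ by $\sigma(\Phi(z))$ in the definition of the operators, and repeat this argument using Theorem 6(c).

Finally, a computable length bound would decide $K$ by checking finitely many tests. □

## 5 Summary and Future Work

We classified the sizes at which the validity constraints of a PSR can be made finite. Up to size two they can, and validity is decidable in polynomial time. From size three on there is no finite polynomial description and no algorithm, even for fixed parameters that satisfy Wolfe's normalization and consistency equations. Any terminating check that accepts only valid models must therefore reject some valid models of size three.

Our models have either one action or two observations, but the other alphabet is large, and we have not tried to minimize it. Our results do not settle the case of size three with one action and two observations at the same time.

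## Appendix

This appendix applies Theorem 5 to probabilistic automata. Rote (2024) proved that emptiness with a strict cutpoint is undecidable for seven states, or for six states if fractional acceptance values are allowed. We obtain four states with an ordinary accepting state, although our alphabet is much larger than his. The conversion to stochastic matrices is the method of Turakainen (1969), in the form used by Rote.

**Theorem 8.** *There is a fixed finite set of positive, doubly stochastic, rational $4\times4$ matrices for which the following is undecidable: given a rational starting distribution, does some product put probability greater than $1/4$ on the first state?*

*Proof.* Let $\mathbf 1\in\mathbb Q^4$ be the all-ones column. Choose a linear isomorphism $\psi$ from the rational symmetric $2\times2$ matrices onto the rational rows of length four with sum zero, such that the first coordinate of $\psi(S)$ is $-\mu_1(S)$. This is possible because both spaces have dimension three and both functionals are nonzero.

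For $g\in\mathcal G$, define $\Lambda_g$ by $\mathbf 1^\top\Lambda_g=0$ and $\psi(S)\Lambda_g=\psi(gSg^\top)$. Its row sums and column sums are zero. Put

$$Q_g=\tfrac14\mathbf 1\mathbf 1^\top+\delta\Lambda_g,\qquad\pi_N=\tfrac14\mathbf 1^\top+\delta\,\psi(s_N).$$

The $s_N$ are bounded, so one small rational $\delta>0$ makes all these entries positive. For $g=g_k\cdots g_1$, induction gives

$$\pi_NQ_{g_1}\cdots Q_{g_k}=\tfrac14\mathbf 1^\top+\delta^{k+1}\psi(gs_Ng^\top).$$

The first coordinate exceeds $1/4$ exactly when $g(x_N)\notin[-1/2,1/2]$. By Theorem 5, this happens for some product if and only if $N\in K$. □
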